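# The computational cost of balanced clusters in testing for interference

Claude

*Autonomous unpublished manuscript*

## Abstract

The hierarchical test for interference of Pouget-Abadie et al. needs a partition of the network into clusters of equal size. Its authors propose choosing the number of clusters and the partition to maximize a signal-to-noise ratio, and conjecture that this is NP-hard. We prove the conjecture when the noise is the worst-case null variance for bounded outcomes, or the variance implied by a fixed intracluster correlation. Unless P = NP, no polynomial-time algorithm guarantees more than a fraction $c_*=0.5941\ldots$ of the optimum, even on networks of bounded degree. The constant is exact on regular affiliation networks, as the overlap between their groups tends to zero. On the same networks, allowing unequal clusters raises the threshold to exactly $1/\sqrt2$. Balance can thus have a computational cost even where it has essentially no statistical cost. On general networks of bounded degree, we attain a fraction $0.43$ in expectation.

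## 1 Introduction

A comparison of treated and control units can mislead when one unit's treatment affects another's outcome. Pouget-Abadie et al. (2019) detect such interference by running two experiments side by side. The network is divided into clusters of equal size. Some clusters are randomized as wholes and the rest unit by unit, and the two estimates are compared. No test has uniform power against unrestricted interference (Gao et al., 2026), so the clustering is tuned to a working model.

Under a linear model, the expected difference between the estimates is proportional to $\rho_{\mathcal C}$, the average fraction of a unit's neighbors that share its cluster. Larger clusters tend to raise both $\rho_{\mathcal C}$ and the variance. Pouget-Abadie et al. (2019, §3.3) therefore suggest maximizing $\rho_{\mathcal C}/\hat\sigma_{\mathcal C}$ over the number of clusters and over balanced clusterings. They conjecture that this program is NP-hard, and use a heuristic evaluated by Saveski et al. (2017).

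Partitioning with a *prescribed* cluster size has a long history, from NP-completeness (Hyafil and Rivest, 1973) to approximation of the cut (Andreev and Räcke, 2006) and of the retained edges (Levinger et al., 2023). These results do not determine how well the program can be approximated, because an algorithm that does badly at one cluster size may choose another. Kawase and Miyauchi (2018) let the size vary, but seek a single subgraph. In experimental design, Viviano et al. (2023) choose clusters for effect estimation by a semidefinite relaxation. Karrer et al. (2021) report that unbalanced clusters typically trade bias against variance better than balanced ones.

We prove the conjecture, with an explicit gap, for the variances described in Lemma 1. Unless P = NP, a polynomial-time algorithm cannot guarantee more than $0.5941\ldots$ of the best signal-to-noise ratio, whatever number of clusters it selects. In terms of sample size, this is an efficiency of about 35%. We give a matching algorithm for networks formed from equally large, slightly overlapping groups, with every unit in the same number of groups. On those networks the threshold for unbalanced clusterings is $1/\sqrt2$, an efficiency of 50%.

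The reduction builds on the partition systems that Feige (1998) introduced for covering problems; Dudycz et al. (2020) obtain other exact thresholds from that approach. The additional work here is to control clusters of all sizes at once, and to identify and attain the best profile of sizes under a balance constraint.

Section 2 sets up the program. Section 3 states the lower bound and the matching algorithms. Section 4 treats approximate balance, other variances and general networks. Proofs are in the appendix.

## 2 Methodology

### 2.1 The hierarchical design and its clustering program

A network is a simple undirected graph on $N$ units, none of them isolated. Write $\mathcal N_i$ for the neighbors of unit $i$. A clustering $\mathcal C$ is a partition into clusters $\mathcal C_1,\dots,\mathcal C_M$ of sizes $n_1,\dots,n_M$, and $\mathcal C(i)$ is the cluster containing $i$. Let

$$
\rho_{\mathcal C}=\frac1N\sum_{i=1}^N\frac{|\mathcal N_i\cap\mathcal C(i)|}{|\mathcal N_i|},
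\qquad
\bar s_{\mathcal C}=\frac1N\sum_{j=1}^M n_j^2 .
$$

We use the coin-flip form of the hierarchical design, which also makes sense for unequal clusters. Each cluster receives an independent uniform sign $\omega_j$. If $\omega_j=1$, one fair coin sets the treatment $Z_i\in\{0,1\}$ of all its units. If $\omega_j=-1$, each unit has its own fair coin. The difference between the two Horvitz–Thompson estimates is

$$
\Delta=\frac4N\sum_{j=1}^M\omega_j\sum_{i\in\mathcal C_j}(2Z_i-1)Y_i .
$$

**Lemma 1.**

*(a) Suppose $Y_i=\alpha+\beta Z_i+\gamma|\mathcal N_i|^{-1}\sum_{l\in\mathcal N_i}Z_l+\xi_i$, with mean-zero noise independent of the design. Then $E(\Delta)=\gamma\rho_{\mathcal C}$.*

*(b) Without interference, $E(\Delta)=0$. The maximum of $\operatorname{var}(\Delta)$ over potential outcomes in $[-1,1]$ is $16\bar s_{\mathcal C}/N$.*

*(c) Suppose treatment has no effect, and outcomes have mean zero, variance one and correlation $\iota\in(0,1]$ within clusters. Then $\operatorname{var}(\Delta)=8\iota(\kappa+\bar s_{\mathcal C})/N$, where $\kappa=2/\iota-1$.*

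With either variance, the signal-to-noise ratio is a constant multiple of

$$
\Psi(\mathcal C)=\rho_{\mathcal C}\left(\frac{N}{\kappa+\bar s_{\mathcal C}}\right)^{1/2}.
$$

Throughout, $\kappa\ge0$ is a fixed rational number. For equal clusters and $\kappa=0$, the criterion is $\rho_{\mathcal C}\sqrt M$.

Call a clustering *balanced* if its sizes differ by at most one, so that every $M$ is available. The clustering program is to maximize $\Psi$ over balanced clusterings. Its value is denoted $\Psi_{\rm bal}$.

### 2.2 Regular affiliation networks

A *$(q,s,\eta)$-network* is specified by a list of groups of units such that:

- every group has $s$ members;
- every unit belongs to exactly $q$ groups;
- any two groups share at most $\eta s$ members, where $\eta s\ge1$.

Two units are neighbors when they share a group. We write

$$
m=N/s,\qquad U=\sqrt m\,/q .
$$

If $\eta$ is small and some $m$ groups partition the units, those groups form a clustering with $\rho_{\mathcal C}\approx1/q$ and $\Psi\approx U$. We measure all clusterings against $U$.

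## 3 Theory

### 3.1 The lower bound

For $0<x<1$, let $\lambda>0$ solve $\lambda x=1-e^{-\lambda}$, and set

$$
V(x)=\lambda x^2+\tfrac12e^{-2\lambda}.
$$

Set $V(x)=1/2$ for $x\ge1$. The constant in our results is

$$
c_*=\max_{x>0}\frac{V(x)}{\sqrt x}=0.5941\ldots
$$

The maximum occurs at $x\approx0.541$, where $\lambda\approx1.388$ is the positive root of $2(e^\lambda-1)^2=\lambda(4e^\lambda-3)$.

The two terms of $V$ have a simple reading. When $q$ is large, $\lambda m$ random groups cover a fraction $1-e^{-\lambda}$ of the units. Sharing these units evenly gives $\lambda m$ clusters of size $xs$, which account for the first term. The remaining units can be collected in ever smaller pieces of groups, which account for the second.

**Theorem 1.** *For every $\epsilon>0$ there is a $q$ with the following property. For all sufficiently small $\eta$, there is an $s$ such that it is NP-hard to distinguish between these two kinds of $(q,s,\eta)$-network.*

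*(Yes) Some clustering with exactly equal sizes has $\Psi\ge(1-\epsilon)U$.*

*(No) Every balanced clustering has $\Psi\le(c_*+\epsilon)U$. Moreover, every clustering satisfies*

$$
\Psi(\mathcal C)\le\min\left\{2^{-1/2}+\epsilon,\ (c_*+\epsilon)\sqrt{\nu_{\mathcal C}}\right\}U,
\qquad \nu_{\mathcal C}=\frac{\max_j n_j}{N/M}.
$$

These networks have degree at most $qs$, which gives the following.

**Corollary 1.** *Suppose $\mathrm P\ne\mathrm{NP}$, and let $\epsilon>0$. There is a $D$ such that, on networks of maximum degree at most $D$, no polynomial-time algorithm always returns*

*(a) a balanced clustering with $\Psi\ge(c_*+\epsilon)\Psi_{\rm bal}$, or*

*(b) a clustering of any kind with $\Psi\ge(2^{-1/2}+\epsilon)\Psi_{\rm bal}$.*

*Part (a) also holds if balance is defined by exactly equal sizes.*

### 3.2 Matching algorithms

Without the balance constraint, a greedy rule suffices. Find the group with the most unassigned members, make those members a cluster, and repeat.

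The balanced algorithm has three steps:

1. Select about $1.388\,m$ groups, and share their members among them to form clusters of size about $0.541\,s$.
2. Cut the remaining units into pieces of prescribed, decreasing sizes, each lying inside a group.
3. Pack these pieces into clusters of the size used in step 1, leaving almost all of them intact.

**Theorem 2.** *Fix $\epsilon>0$ and $q$. For all sufficiently small $\eta$ and every fixed $s\ge1/\eta$, the following hold on $(q,s,\eta)$-networks.*

*(a) Every clustering has $\Psi\le(1+\epsilon)U$.*

*(b) The greedy clustering has $\Psi\ge(2^{-1/2}-\epsilon)U$.*

*(c) For all sufficiently large $N$, a deterministic polynomial-time algorithm returns a balanced clustering with $\Psi\ge(c_*-\epsilon)U$.*

Networks of bounded size can be solved by enumeration. Hence, unless P = NP, the best ratios attainable for all $q$ and $s$ as $\eta\to0$ are exactly $c_*$ with balance and $2^{-1/2}$ without it.

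### 3.3 The cost of balance

On the Yes networks of Theorem 1, equal clusters are nearly optimal among all clusterings, by Theorem 2(a). An experimenter with unlimited computing time loses essentially nothing by requiring balance. One restricted to polynomial time does lose, in the worst case, as the table shows.

| Clustering | Fraction of optimal $\Psi$ | Efficiency | Power |
|---|---|---|---|
| Balanced, unlimited time | $1$ | 100% | 80% |
| Unrestricted, polynomial time | $0.707$ | 50% | 51% |
| Balanced, polynomial time | $0.594$ | 35% | 38% |

Efficiency is the squared fraction, because replicating a clustered network $k$ times multiplies $\Psi^2$ by $k$. The last column is an illustration. It uses a normal approximation for a two-sided 5% test, calibrated to 80% power at the optimum.

The construction also gives an example that needs no complexity assumption.

**Corollary 2.** *For every $\epsilon>0$, there are arbitrarily large networks of bounded degree on which every balanced clustering has efficiency at most $2c_*^2+\epsilon$ relative to the greedy clustering. Here $2c_*^2\approx0.706$.*

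These results point in the same direction as the findings of Karrer et al. (2021). They concern worst cases with very large $q$ and $s$, however, and do not predict the loss on a particular platform.

## 4 Variations of the clustering program

### 4.1 Leniency and other variances

In their application, Pouget-Abadie et al. (2019) relax the balance constraint by 1%. Taking $\nu_{\mathcal C}\le1.01$ in Theorem 1 shows that this cannot raise the polynomial-time guarantee to $0.598$, unless P = NP.

The lower bound also holds when the variance grows more slowly with cluster size.

**Corollary 3.** *Corollary 1(a) holds for the criterion $\rho_{\mathcal C}(N/\bar s_{\mathcal C})^{a}$, for every fixed rational $a\in(0,1/2]$.*

### 4.2 General networks

On networks of bounded degree, the loss is never more than an absolute constant. The proof applies the correlated rounding idea of Kleinberg and Tardos (2002).

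**Theorem 3.** *Fix $D$ and $\epsilon>0$. On networks of maximum degree at most $D$, a randomized polynomial-time algorithm returns a balanced clustering with*

$$
E\{\Psi(\mathcal C)\}\ge\left(\frac{1-e^{-2}}2-\epsilon\right)\Psi_{\rm bal}.
$$

We have not closed the gap between $0.432\ldots$ and $c_*$ for general networks of bounded degree. Our results also do not cover variance estimates that depend on recorded outcomes as well as on cluster sizes.

## A Proofs

Throughout, $o(1)$ denotes a term that vanishes as $\eta\to0$ with $q$ and $\kappa$ fixed, uniformly in $s\ge1/\eta$, the network and the clustering. Let $\bar d_{\mathcal C}=N^{-1}\sum_i|\mathcal N_i\cap\mathcal C(i)|$.

In a $(q,s,\eta)$-network, every degree is at most $qs$ and at least $qs-\binom q2\eta s-1\ge qs(1-q\eta)$. Therefore

$$
(1-q\eta)\,q\rho_{\mathcal C}\le\frac{\bar d_{\mathcal C}}s\le q\rho_{\mathcal C},
\qquad
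\frac{\Psi(\mathcal C)}U=q\rho_{\mathcal C}\left(\frac{s}{\kappa+\bar s_{\mathcal C}}\right)^{1/2}. \tag{1}
$$

There are $qm$ groups, so any set of $R$ units meets the average group in $R/m$ units.

### Proof of Lemma 1

Let $i\in\mathcal C_j$. The variables $\omega_j(2Z_i-1)$ and $\omega_j(2Z_i-1)Z_i$ have mean zero. For $l\ne i$, the mean of $\omega_j(2Z_i-1)Z_l$ is $1/4$ if $l\in\mathcal C_j$ and zero otherwise. This proves (a).

Without interference, write $Y_i=u_i+v_i(2Z_i-1)$. The cluster terms $\omega_j\sum_{i\in\mathcal C_j}\{u_i(2Z_i-1)+v_i\}$ are independent and have mean zero. Hence

$$
\operatorname{var}(\Delta)=\frac{16}{N^2}\sum_j\left\{\Big(\sum_{i\in\mathcal C_j}v_i\Big)^2+\frac12\Big(\sum_{i\in\mathcal C_j}u_i\Big)^2+\frac12\sum_{i\in\mathcal C_j}u_i^2\right\}.
$$

If outcomes lie in $[-1,1]$, then $|u_i|+|v_i|\le1$, so the expression in braces is at most $n_j^2$. Equality holds for $u_i=0$ and $v_i=1$, which proves (b). In (c), $v_i=0$ and the expression has mean $n_j+\iota n_j(n_j-1)/2$. ∎

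### Computation of $c_*$

Let $r=e^{-\lambda}$ and $x=(1-r)/\lambda$, so that $r<x$. Differentiating gives $dx/d\lambda=-(x-r)/\lambda$ and $dV/d\lambda=-(x-r)^2$. Thus $V'(x)=\lambda(x-r)$, and the stationarity condition $2xV'(x)=V(x)$ becomes

$$
2(e^\lambda-1)^2-\lambda(4e^\lambda-3)=0 .
$$

The left side equals $-\lambda-2\lambda^2+\sum_{n\ge4}(2^{n+1}-4-4n)\lambda^n/n!$. After division by $\lambda^3$ it is strictly increasing, so there is exactly one positive root, $\lambda\approx1.388$. There, $V(x)/\sqrt x=0.5941\ldots$. This is the maximum, because the ratio tends to zero as $x\to0$ and is at most $1/2$ for $x\ge1$.

### Proof of Theorem 1

The first lemma shows that a clustering can draw on essentially one group per unit, whatever its cluster sizes.

**Lemma 2.** *Let $\mathcal C$ be a clustering of a $(q,s,\eta)$-network, and let $z=\bar s_{\mathcal C}/s$. There are disjoint sets $P_1,P_2,\dots$, each contained in one group and one cluster, such that $I=(Ns)^{-1}\sum_l|P_l|^2$ satisfies*

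$$
I\le\min(1,z),\qquad \frac{\bar d_{\mathcal C}}s\le I+(8q^3\eta z)^{1/2}. \tag{2}
$$

*Consequently,*

$$
\Psi(\mathcal C)/U\le I/\sqrt z+o(1). \tag{3}
$$

*Proof.* Let $T$ range over clusters and $G$ over groups. Then $N\bar d_{\mathcal C}\le\sum_T\sum_G|G\cap T|^2$ and $\sum_G|G\cap T|=q|T|$.

Fix $\tau>0$, and call $G$ heavy for $T$ if $|G\cap T|\ge\tau s$. The groups that are not heavy contribute at most $\tau qs|T|$ to $\sum_G|G\cap T|^2$. At most $q|T|/(\tau s)$ groups are heavy.

For heavy $G$, let $P_{G,T}$ consist of the units of $G\cap T$ that lie in no other group heavy for $T$. These sets are disjoint. Each other heavy group removes at most $\eta s$ units, so $|G\cap T|-|P_{G,T}|\le q\eta|T|/\tau$. It follows that

$$
\sum_{G\text{ heavy}}\left(|G\cap T|^2-|P_{G,T}|^2\right)
\le\sum_G 2|G\cap T|\,\frac{q\eta|T|}{\tau}
=\frac{2q^2\eta|T|^2}\tau .
$$

Summing over $T$ gives $\bar d_{\mathcal C}/s\le I+\tau q+2q^2\eta z/\tau$. Minimizing over $\tau$ yields the second inequality in (2). The first holds because each piece lies in a group and in a cluster. Finally, (3) follows from (1), (2) and $I/\sqrt z\le1$. ∎

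Say that a network is *$\zeta$-poorly covered* if, for every $j$, any $j$ groups cover at most $(1-e^{-j/m}+\zeta)N$ units.

**Lemma 3.** *In a $\zeta$-poorly covered network, let $P_1,P_2,\dots$ be disjoint sets of size at most $xs$, each contained in a group. Then*

$$
I=\frac1{Ns}\sum_l|P_l|^2\le V(x)+2\zeta\min(x,1).
$$

*Proof.* No piece has more than $s$ units, so we may assume $x\le1$. For $x=1$, take $\lambda=0$.

Order the pieces by decreasing size. Put $\theta(t)=|P_l|/s$ for $(l-1)/m<t\le l/m$, and $\theta(t)=0$ after the last piece. Then $I=\int_0^\infty\theta^2$. Let $\Theta(t)=\int_0^t\theta$.

The first $j$ pieces lie in at most $j$ groups, so $\Theta(t)\le1-e^{-t}+\zeta$ at $t=j/m$. This extends to all $t$, because $\Theta$ is linear between these points and the bound is concave. Also $\Theta(t)\le xt$.

Define $\theta_*(t)=x$ for $t\le\lambda$ and $\theta_*(t)=e^{-t}$ for $t>\lambda$. Then $\int\theta_*^2=V(x)$, and its primitive is $\Theta_*(t)=\min(xt,1-e^{-t})$. Hence $\Theta\le\Theta_*+\zeta$.

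Let $t_u$ be the length of the initial interval on which $\theta>u$. Integrating over levels,

$$
I=\int_0^x\Theta(t_u)\,du
\le\int_0^x\Theta_*(t_u)\,du+x\zeta
=\int_0^\infty\theta\theta_*+x\zeta
\le\frac{I+V(x)}2+x\zeta .
$$

Rearranging completes the proof. ∎

The reduction starts from the following known result. It combines the hardness of approximately 3-coloring 5-regular graphs (Feige et al., 2002) with parallel repetition (Raz, 1998). See Chuzhoy et al. (2017, §2) for this form.

**Label cover.** *For every $\delta>0$ there is an $\ell$ for which the following problem is NP-hard. The input is a bipartite graph with sides $A$ and $B$, whose vertices have degrees $d_A=2^\ell$ and $d_B=5^\ell$ respectively. Each edge $ab$ carries an exactly $2^\ell$-to-one map $\pi_{ab}:\Sigma\to\Gamma$, where $|\Sigma|=6^\ell$ and $|\Gamma|=3^\ell$. Labels $\sigma_a\in\Sigma$ and $\chi_b\in\Gamma$ satisfy $ab$ if $\pi_{ab}(\sigma_a)=\chi_b$. One must distinguish instances in which some labeling satisfies every edge from those in which none satisfies more than a fraction $\delta$.*

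**Lemma 4.** *For every $\zeta>0$ there is a $q$ such that, for every $\eta\in(0,1)$ and a suitable $s$, it is NP-hard to distinguish $(q,s,\eta)$-networks in which some groups partition the units from those that are $\zeta$-poorly covered.*

*Proof.* Take a label cover instance with $\delta=\zeta^3$. Let $q=6^\ell$ and $p=\lceil1/\eta\rceil$, and write $A_b$ for the neighbors of $b\in B$.

*Construction.* For $b\in B$ and a function $g:\Gamma\to A_b$, let

$$
L(b,g)=\{(a,\sigma)\in A_b\times\Sigma:\ g(\pi_{ab}(\sigma))=a\}.
$$

Each $\chi\in\Gamma$ contributes the $2^\ell$ pairs with $a=g(\chi)$ and $\pi_{ab}(\sigma)=\chi$. Thus $|L(b,g)|=q$.

The units are the triples $(b,g,f)$ with $f:L(b,g)\to\{1,\dots,p\}$. For $a\in A$, $\sigma\in\Sigma$ and $1\le c\le p$, define the group

$$
G_{a,\sigma,c}=\{(b,g,f):\ (a,\sigma)\in L(b,g),\ f(a,\sigma)=c\}.
$$

Every unit lies in $q$ groups, and every group has $s=d_Ad_B^{|\Gamma|-1}p^{q-1}$ members. There are $N=|B|d_B^{|\Gamma|}p^q$ units, so the reduction takes polynomial time and $m=p|A|$.

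Distinct groups with the same $(a,\sigma)$ are disjoint. Groups with different $(a,\sigma)$ constrain different coordinates of $f$, so they share at most $s/p\le\eta s$ units. Also $\eta s\ge s/p\ge1$.

*Completeness.* Suppose a labeling satisfies every edge. Then $(a,\sigma_a)\in L(b,g)$ exactly when $a=g(\chi_b)$. The groups $G_{a,\sigma_a,c}$ therefore partition the units.

*Soundness.* Suppose no labeling satisfies more than a fraction $\delta$ of the edges. Consider a family of $tm$ groups, with $t>0$. Let $w_{a\sigma}$ be the fraction of values $c$ for which $G_{a,\sigma,c}$ is in the family, and put

$$
t_a=\sum_\sigma w_{a\sigma},\qquad W_{ab\chi}=\sum_{\sigma\in\pi_{ab}^{-1}(\chi)}w_{a\sigma}.
$$

The average of $t_a$ over $A$ is $t$.

Choose a uniform unit. Given $b$, the values $g(\chi)$ are independent and uniform on $A_b$. Given $(b,g)$, the coordinates of $f$ are independent and uniform. The conditional probability, given $b$, that the unit is uncovered is therefore $\Pi_b=\prod_\chi(1-h_{b\chi})$, where

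$$
h_{b\chi}=E_{a\in A_b}\Big\{1-\prod_{\sigma\in\pi_{ab}^{-1}(\chi)}(1-w_{a\sigma})\Big\}
\le E_{a\in A_b}\min(1,W_{ab\chi}).
$$

Let $H_b=\sum_\chi h_{b\chi}$ and $h_b=\max_\chi h_{b\chi}$. Biregularity gives $E_bH_b\le t$.

If $h_b<1$, then $1-h\ge\exp\{-h/(1-h_b)\}$ for $0\le h\le h_b$. Together with the weighted arithmetic–geometric mean inequality, this gives

$$
e^{-H_b}\le\Pi_b^{1-h_b}\le\Pi_b+h_b .
$$

The inequality between the outer terms is trivial if $h_b=1$. By Jensen's inequality, $E_b\Pi_b\ge e^{-t}-E_bh_b$.

To bound the last term, label each $b$ with a maximizer $\chi_b$ of $h_{b\chi}$. Give each $a$ the label $\sigma$ with probability $w_{a\sigma}/t_a$, or an arbitrary label if $t_a=0$. The expected fraction of satisfied edges is at most $\delta$. Hence $E_{ab}(W_{ab\chi_b}/t_a)\le\delta$, with $0/0=0$. By $\min(1,W)\le\sqrt W$ and the Cauchy–Schwarz inequality,

$$
E_bh_b\le E_{ab}\sqrt{W_{ab\chi_b}}\le\sqrt{\delta t}.
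$$

The covered fraction thus exceeds $1-e^{-t}$ by at most $\sqrt{\delta t}$. The excess is also at most $e^{-t}\le1/t$. The smaller of these two bounds is at most $\delta^{1/3}=\zeta$. ∎

We now prove the theorem. Apply Lemma 4 with $\zeta=\epsilon/4$, which fixes $q$, and then take $\eta$ small.

If some groups partition the units, they form a clustering with $\bar d_{\mathcal C}=s-1$ and $\bar s_{\mathcal C}=s$. By (1), $\Psi/U\ge1-o(1)$.

Suppose instead that the network is $\zeta$-poorly covered. Take any clustering, let $x=\max_jn_j/s$, and let $I$ and $z$ be as in Lemma 2. Lemma 3 gives

$$
I\le\tfrac12+2\zeta,\qquad I\le(c_*+2\zeta)\sqrt x .
$$

Combining these with $I\le z$,

$$
\frac I{\sqrt z}\le\min\left\{\sqrt z,\ \sqrt{\tfrac12+2\zeta},\ (c_*+2\zeta)\sqrt{x/z}\right\}. \tag{4}
$$

Since $\bar s_{\mathcal C}\ge N/M$, we have $x/z\le\nu_{\mathcal C}$. The bounds for arbitrary clusterings now follow from (3) and (4).

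For a balanced clustering, $x\le z+1/s$. If $z\le1/4$, the first term in (4) is at most $1/2<c_*$. Otherwise $x/z\le1+4/s$, and the third term is at most $c_*+2\zeta+o(1)$. ∎

### Proof of Theorem 2

Part (a) follows from (3), because $I\le\min(1,z)\le\sqrt z$.

For (b), suppose $R_j$ units are unassigned when the $j$th greedy cluster is formed. Then $n_j\ge R_j/m$, so

$$
\sum_jn_j^2\ge\frac1m\sum_jn_j\sum_{l\ge j}n_l\ge\frac{N^2}{2m}.
$$

Thus $\bar s_{\mathcal C}\ge s/2$. Every cluster is a clique, so $\bar d_{\mathcal C}=\bar s_{\mathcal C}-1$. Now (1) gives $\Psi/U\ge2^{-1/2}-o(1)$.

For (c), we need a weak form of the perfect packing theorem of Coffman et al. (2000). We include a proof.

**Lemma 5.** *For integers $k\ge l\ge1$, there is an $n\ge1$ such that $n$ items of each size $1,\dots,l$ can be divided into bins, each of total size exactly $k$.*

*Proof.* If $n$ works, so does every multiple of $n$. If the claim holds for $(l,k)$ and $(l,k')$, it holds for $(l,k+k')$: replicate the two packings until they have equally many bins, and join the bins in pairs.

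We use induction on $l$. Every $k\ge l$ is a sum of integers in $[l,2l-1]$, so it suffices to treat $k$ in that range. For each $j$ with $k-l\le j\le l$, form the bin $\{j,k-j\}$, ignoring items of size zero. This uses each positive size in that range twice. Any remaining sizes are $1,\dots,k-l-1$, and $k-l-1<l$. Pack them by induction and pass to a common multiple. ∎

If $q=1$, the groups themselves prove (c). Assume $q\ge2$. Choose a rational $\lambda\in(0,2)$ for which $x=(1-e^{-\lambda})/\lambda$ satisfies $V(x)/\sqrt x\ge c_*-\epsilon/2$. Put

$$
r=e^{-\lambda},\qquad \tau=(q\eta)^{1/3},\qquad k=\lfloor(x-\tau)s\rfloor,\qquad J=\lfloor rs\rfloor .
$$

Since $r<x$, we have $1\le J\le k$ for small $\eta$.

*Step 1.* Select each group independently with probability $\lambda/q$. Each unit ranks its $q$ groups independently and uniformly at random, and joins the first selected one, if there is one. This is the symmetric case of the fair contention resolution of Feige and Vondrák (2010).

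Condition on a group $G$ being selected. Each member joins it with probability

$$
E\left\{\frac1{1+\operatorname{Bin}(q-1,\lambda/q)}\right\}=\frac{1-(1-\lambda/q)^q}\lambda\ge x .
$$

The events for two members are independent unless they share another group. The number joining $G$ therefore has variance at most $q\eta s^2$. By Chebyshev's inequality, it is at least $k$ with probability at least $1-q\eta/\tau^2=1-\tau$.

The expected number of groups receiving at least $k$ units is thus at least $(1-\tau)\lambda m$. Each of these events depends on a bounded number of independent choices with rational probabilities. The method of conditional expectations therefore finds, in polynomial time, an outcome attaining the bound. Keep $\lfloor(1-\tau)\lambda m\rfloor$ of these groups. From each, form a cluster of exactly $k$ of the units it received.

At most $\lambda m\cdot xs=(1-r)N$ units have been used, so at least $Jm$ remain.

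*Step 2.* For $j=J,J-1,\dots,1$, remove $a_j=\lfloor m/j\rfloor$ pieces of $j$ unassigned units, each contained in a group.

To see that this is possible, note that each stage uses at most $m$ units. At least $jm$ units therefore remain when stage $j$ starts. Before each removal in that stage, more than $(j-1)m$ remain. Some group then has more than $j-1$ unassigned members, as required.

*Step 3.* The sequence $a_j$ is nonincreasing. With $a_{J+1}=0$, the list of piece sizes consists of $a_l-a_{l+1}$ copies of $\{1,\dots,l\}$ for each $l\le J$. By Lemma 5, all but $O(1)$ pieces pack into clusters of size exactly $k$. Here $O(1)$ is bounded independently of $N$, and the finitely many packing patterns are fixed in advance.

Divide all other units arbitrarily into clusters of size $k$. Fewer than $k$ units are left over. For large $N$ they can be added to distinct clusters, and the result is balanced.

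The clusters of step 1 and the packed pieces are cliques, so

$$
N\bar d_{\mathcal C}\ge(1-\tau)\lambda m\,k(k-1)+m\sum_{j=1}^J(j-1)-O(1).
$$

Dividing by $Ns=ms^2$ gives $\bar d_{\mathcal C}/s\ge\lambda x^2+r^2/2-o(1)-O(1/N)$. Since $\bar s_{\mathcal C}\le xs+1$, equation (1) yields

$$
\Psi(\mathcal C)/U\ge V(x)/\sqrt x-o(1)-O(1/N).
$$

This proves (c). ∎

### Proofs of the corollaries

For Corollary 1, apply Theorem 1 with a sufficiently smaller value of $\epsilon$. On a Yes network, either algorithm would return a clustering whose value exceeds the corresponding No bound. Evaluating that clustering would decide an NP-hard problem. The Yes clustering has exactly equal sizes, so the argument applies under either definition of balance.

For Corollary 2, form the label cover instance from any number of disjoint copies of the complete graph $K_6$. This graph is 5-regular, and every 3-coloring leaves at least one fifth of its edges monochromatic. Parallel repetition then gives value at most $\delta$, for an $\ell$ independent of the number of copies. The resulting networks satisfy the No conclusion of Theorem 1. Comparing it with Theorem 2(b) and squaring gives the claim.

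For Corollary 3, use the networks of Theorem 1 with $\kappa=0$. Divided by $m^a/q$, the criterion is $q\rho_{\mathcal C}z^{-a}$. This is at least $1-o(1)$ for the Yes clustering.

Consider a balanced clustering of a No network. If $z\le1$, the criterion is at most $q\rho_{\mathcal C}z^{-1/2}\le c_*+\epsilon$. If $z>1$, put $\vartheta=(8q^3\eta)^{1/2}$. By (1), (2), Lemma 3 and $\rho_{\mathcal C}\le1$,

$$
(1-q\eta)\,q\rho_{\mathcal C}\le\tfrac12+2\zeta+\min(q,\vartheta\sqrt z)\le\tfrac12+2\zeta+q^{1-2a}\vartheta^{2a}z^a .
$$

The criterion is then at most $1/2+2\zeta+o(1)$. We conclude as for Corollary 1. ∎

### Proof of Theorem 3

We may assume that $N$ is large, since bounded cases can be enumerated. A maximal matching covers at least $N/D$ units. Pair the other units arbitrarily, leaving at most one singleton. This shows that

$$
\Psi_{\rm bal}\ge D^{-2}\{N/(\kappa+2)\}^{1/2}.
$$

An optimal balanced clustering therefore has $\bar s_{\mathcal C}\le D^4(\kappa+2)$. Its value $\rho^*$ of $\rho_{\mathcal C}$ is at least $D^{-2}/\sqrt2$.

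Try every $M$ for which $k=\lfloor N/M\rfloor$ lies in $[1,D^4(\kappa+2)]$, and return the best result. It suffices to analyze the optimal $M$. All balanced clusterings with that $M$ have the same $\bar s_{\mathcal C}$, so only $\rho_{\mathcal C}$ matters.

Give each edge $il$ the weight $w_{il}=|\mathcal N_i|^{-1}+|\mathcal N_l|^{-1}$. The total weight inside clusters is then $N\rho_{\mathcal C}$. Introduce a variable $y_S\ge0$ for each set $S$ of $k$ or $k+1$ units, and let $y_{il}=\sum_{S\supseteq\{i,l\}}y_S$. Solve the linear program

$$
\max\sum_{il}w_{il}y_{il}
\quad\text{subject to}\quad
\sum_{S\ni i}y_S=1\ \text{ for all }i,\qquad \sum_Sy_S=M .
$$

It has polynomial size, and its value is at least $N\rho^*$. The constraints force the sets of size $k+1$ to have total mass $M_1=N-kM$.

Draw $M$ sets independently with probabilities $y_S/M$. Assign each unit to the first drawn set that contains it, if any. A draw contains both ends of $il$ with probability $y_{il}/M$, and at least one end with probability at most $2/M$. The two ends are therefore assigned together with probability at least

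$$
\frac{y_{il}}M\sum_{j=0}^{M-1}\left(1-\frac2M\right)^j\ge\frac{1-e^{-2}}2\,y_{il}.
$$

The number of draws of size $k+1$ is binomial with mean $M_1$, so its expected excess over $M_1$ is at most $\sqrt M$. If more than $M_1$ of the resulting pieces have size $k+1$, remove one unit from each excess piece. This costs at most $(D+1)\sqrt M$ in expected weight.

The $M$ pieces can now be completed with the unassigned units to give $M_1$ clusters of size $k+1$ and $M-M_1$ of size $k$. Thus

$$
E(\rho_{\mathcal C})\ge\frac{1-e^{-2}}2\,\rho^*-\frac{D+1}{\sqrt N}.
$$

The last term is at most $\epsilon\rho^*$ for large $N$. ∎
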